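# The Toric Varieties of the $p_1$ Model with Reciprocation Are Arbitrarily Singular

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p_1$ model for directed networks is a toric model. Petrović, Rinaldo and Fienberg related its ideal to the toric ideal of a bipartite graph, whose coordinate ring is normal and Cohen–Macaulay. We determine how far this good behavior extends. It holds for the $p_1$ model without reciprocation. With constant or edge-dependent reciprocation, every affine toric singularity, normal or not, occurs up to a smooth factor at the extended maximum likelihood estimate of a single observed network. The number of nodes needed is linear in the size of a presentation of the singularity, and this is optimal up to a constant factor. We also show that the coordinate ring, whose dimension is about $n^2/2$ on $n$ nodes, has depth exactly one under constant reciprocation for all $n\ge4$, and depth less than $17n$ under edge-dependent reciprocation.

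**Contents.** 1. Introduction. 2. The Holland–Leinhardt $p_1$ Model. 3. Singularities of $p_1$ Models. 4. Holes and Depth. 5. Discussion.

## 1. Introduction

Relations in a social network are often directed, and they are often returned. The $p_1$ model of Holland and Leinhardt [10] describes both features. Each pair of nodes, or dyad, is independently in one of four states. The probabilities of the states depend on the tendencies of the two nodes to send and receive edges, and on a reciprocation effect, which may be zero, constant or edge-dependent.

Petrović, Rinaldo and Fienberg [12] began the algebraic study of this model. They found that the three design matrices share a submatrix, the incidence matrix of a bipartite graph. Its toric ideal has a squarefree initial ideal, so its coordinate ring is Cohen–Macaulay [12, §3.4]. For zero and edge-dependent reciprocation they decomposed the Markov moves into binomials coming from graphs [12, §3.5]. They also showed that the extended maximum likelihood estimate (MLE) lies on a stratum of the toric variety indexed by a face of the marginal cone [12, §4]. One may therefore hope that the $p_1$ varieties are only slightly more complicated than the toric varieties of graphs.

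In this article we show that this is so without reciprocation, and fails badly with it. Our first goal is to describe the variety near the extended MLE. Let $H$ be any pointed affine semigroup, with a presentation of size $m$. For both kinds of nonzero reciprocation and every $n\ge80m$, we construct a network on $n$ nodes whose extended MLE has a neighborhood isomorphic to $\operatorname{Spec}\mathbb C[H]$ times a smooth variety (Theorem 3.1). The linear dependence on $m$ cannot be improved. It follows that every toric ideal with a pointed semigroup and distinct nonzero columns is the image of a $p_1$ ideal under a monomial substitution.

Our second goal is to measure the failure of the Cohen–Macaulay property. Under constant reciprocation the coordinate ring has depth one for every $n\ge4$, the least possible value (Theorem 4.3). Under edge-dependent reciprocation we prove the upper bound $17n-105$ for $n\ge16$ (Theorem 4.4).

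The closest earlier results are those of De Loera and Onn [4, 5]. They showed that every rational polytope is a fiber of the model of no three-way interaction for tables with three layers, and that Markov moves for such tables can contain any prescribed nonnegative pattern of entries. That model is a face of the $p_1$ model with reciprocation, so non-normality for large $n$ already follows from Vlach's example [16]. These results control one fiber at a time, and they discard unwanted cells by setting margins to zero. To identify a local ring we must control every cell, and in an observed network no dyad can be discarded.

Universality of singularities is known for many moduli spaces [15]. In the toric setting, Corrigan, Nabijou and Simms [3] realized all normal toric singularities in spaces of logarithmic maps. We know of no earlier theorem of this kind for a log-linear model. Our depth bounds use the relation between holes and depth developed by Katthän [11]; see [8] for edge rings of graphs with small depth. Later work on the $p_1$ model [7, 13] treats sampling of fibers and existence of the MLE.

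The paper is organized as follows. Section 2 recalls the model and the local structure of its variety. Section 3 proves the universality theorem and draws its consequences. Section 4 studies depth in each of the three cases of the model.

## 2. The Holland–Leinhardt $p_1$ Model

A *network* on $n\ge3$ nodes assigns to each dyad $(i,j)$ one of the states $00,10,01,11$. The first digit records an edge from $i$ to $j$, and the second an edge from $j$ to $i$. We call $00$ *null*, $11$ *mutual*, and the other two states *asymmetric*. A *cell* is a dyad together with a state, so there are $2n(n-1)$ cells. The model is $\log p_{ij}(s)=\lambda_{ij}+W_{ij}(s)$, where

$$
\begin{aligned}
W_{ij}(00)&=0, & W_{ij}(10)&=\alpha_i+\beta_j+\theta,\\
W_{ij}(01)&=\alpha_j+\beta_i+\theta, & W_{ij}(11)&=W_{ij}(10)+W_{ij}(01)+\rho_{ij}.
\end{aligned}\tag{2.1}
$$

As in [12], there are three cases:

1. *No reciprocation*: $\rho_{ij}=0$, with design matrix $\mathcal Z_n$.
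2. *Constant reciprocation*: $\rho_{ij}=\rho$, with design matrix $\mathcal C_n$.
3. *Edge-dependent reciprocation*: $\rho_{ij}=\rho+\rho_i+\rho_j$, with design matrix $\mathcal E_n$.

The rows of a design matrix $A$ are indexed by the parameters. The column $A_c$ of a cell $c$ lists their coefficients in $\lambda_{ij}+W_{ij}(s)$. The three ranks are $\binom n2+2n-1$, $\binom n2+2n$ and $\binom n2+3n-1$.

A *table* is a vector $u$ indexed by the cells, and its *margins* are $Au$. A network is a nonnegative integer table with total $1$ on every dyad. We write $\mathbb NA$ and $\mathbb ZA$ for the semigroup and the group generated by the columns. We write $I_A$ for the toric ideal, $V_A$ for its complex variety, and $\mathbb C[A]=\mathbb C[p]/I_A$ for the semigroup ring of $\mathbb NA$.

We will often give the parameters values in an abelian group $G$. By (2.1), such a choice defines a homomorphism $\mathbb ZA\to G$. If $G$ is divisible, every homomorphism $\mathbb ZA\to G$ arises in this way.

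### 2.1. The variety near the extended MLE

A set $\mathcal F$ of cells is *facial* if some linear functional vanishes on the columns in $\mathcal F$ and is positive on all other columns. We use two standard facts; see [6] and [12, §4].

- The support of every point of $V_A$ is facial.
- For every network $x$ there is a unique nonnegative point $\hat p\in V_A$ with $A\hat p=Ax$. It is the *extended MLE* of $x$.

**Definition 2.1.** Let $\mathcal F$ be a facial set, and let $\mathbb Z\mathcal F$ be the group generated by its columns. The *transverse semigroup* $Q_{\mathcal F}$ is the image of $\mathbb NA$ in $\mathbb ZA/\mathbb Z\mathcal F$.

If $\mathbb ZA/\mathbb Z\mathcal F$ is torsion-free, then $\mathbb NA+\mathbb Z\mathcal F\cong Q_{\mathcal F}\oplus\mathbb Z\mathcal F$. Hence

$$
\{p\in V_A: p_c\ne0\text{ for all }c\in\mathcal F\}\;\cong\;\operatorname{Spec}\mathbb C[Q_{\mathcal F}]\times(\mathbb C^*)^{\operatorname{rank}\mathbb Z\mathcal F}.\tag{2.2}
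$$

The points with support $\mathcal F$ are those over the origin of the first factor.

The variety $V_A$ is invariant under rescaling the four coordinates of a dyad. So imposing the equations $\sum_s p_{ij}(s)=1$ changes its singularity at $\hat p$ only by a smooth factor.

## 3. Singularities of $p_1$ Models

An *affine semigroup* $H$ is a finitely generated submonoid of a lattice. It is *pointed* if $0$ is its only invertible element. We assume $H\neq0$, and we do not assume that $H$ is normal.

A *presentation* of a pointed $H$ consists of distinct nonzero generators $g_1,\dots,g_k$ and a list of relations, each equating two nonempty sums of generators. The relations must generate the lattice of all integer relations among the $g_i$; they need not generate the toric ideal. The *size* of the presentation is $k$ plus the number of summands in all the relations, counted with repetition. For example, $\langle2,3\rangle$ with the relation $2+2+2=3+3$ has size $7$.

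**Theorem 3.1 (Universality).** *Let $H$ be a pointed affine semigroup with a presentation of size $m$. Let $n\ge80m$, and let $A$ be $\mathcal C_n$ or $\mathcal E_n$. There is a network on $n$ nodes such that the support $\mathcal F$ of its extended MLE $\hat p$ satisfies*

$$Q_{\mathcal F}\cong H\oplus\mathbb N^l$$

*for some $l$. Consequently $\hat p$ has a Zariski open neighborhood in $V_A$ isomorphic to $\operatorname{Spec}\mathbb C[H]\times\mathbb C^l\times(\mathbb C^*)^{l'}$, in which $\hat p$ lies over the origin of the first factor.*

The proof has three steps. We encode $H$ by points in a plane, using only lines in three directions. We then use the points as node parameters, so that collinear points produce ties between the states of a dyad. Finally we build a network from the tied states.

### 3.1. From a semigroup to a point configuration

A pointed affine semigroup $Q$ partially orders its group $\mathbb ZQ$: we write $y\le z$ if $z-y\in Q$. For a point $P\in\mathbb ZQ\times\mathbb ZQ$, let $a(P)$ and $b(P)$ be its two coordinates.

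**Lemma 3.2.** *Let $H$ have a presentation of size $m$ with generators $g_1,\dots,g_k$. There are a semigroup $Q=H\oplus\mathbb N^e$ and a set $X\subset\mathbb ZQ\times\mathbb ZQ$ of at most $10m$ points with the following properties.*

*(a) Each of the functions $a$, $b$ and $a-b$ maps $X$ onto a chain. The nonnegative differences within these three chains generate $Q$ and include $g_1,\dots,g_k$.*

*(b) The least values of $a$ and of $b$ on $X$ are $0$. Some point $P^*\in X$ maximizes both $a$ and $b$.*

*(c) Let $G$ be an abelian group and let $a',b':X\to G$. Suppose that $a'$, $b'$ and $a'-b'$ are constant on the level sets of $a$, $b$ and $a-b$, respectively. Then there are a homomorphism $\varphi:\mathbb ZQ\to G$ and constants $a_0,b_0\in G$ with $a'=\varphi\circ a+a_0$ and $b'=\varphi\circ b+b_0$.*

Property (c) says that the incidences of $X$ determine the group $\mathbb ZQ$. Groups are attached to partial Latin squares in the same way; see [2].

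*Proof.* Form a word of length $m$ by writing $g_1,\dots,g_k$, followed by both sides of each relation. Let $0=t_0<t_1<\dots<t_m$ be its partial sums. We record two families of equations.

- If the $i$-th letter is $g_j$, record $t_i-t_{i-1}=t_j-t_{j-1}$. We include the trivial equations with $i\le k$.
- For each relation, record that the two subwords forming its sides have equal sums.

There are $e\le3m/2$ equations. The $\nu$-th has the form

$$t_{j_1}-t_{i_1}=t_{j_2}-t_{i_2}=:\delta_\nu>0.$$

Let $\epsilon_1,\dots,\epsilon_e$ be the basis of $\mathbb N^e$, and put

$$B_1=0,\qquad B_{\nu+1}=B_\nu+\delta_\nu+t_m+\epsilon_\nu.$$

For the $\nu$-th equation, put into $X$ the points

$$
\begin{gathered}
(t_{i_1},B_\nu),\quad(t_{i_2},B_\nu),\quad(t_m,B_\nu),\\
(t_{j_1},B_\nu+\delta_\nu),\quad(t_{j_2},B_\nu+\delta_\nu),\quad(0,B_\nu+\delta_\nu).
\end{gathered}
$$

Add the point $P^*=(t_m,B_{e+1})$. Then $|X|\le6e+1\le10m$, and (b) holds.

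The values of $a$ are $t_0,\dots,t_m$, and their differences include all the $g_j$. The values of $b$ form the chain $B_1<B_1+\delta_1<B_2<\dots<B_{e+1}$. On the $\nu$-th group of points, $b-a$ takes the values

$$B_\nu-t_m,\qquad B_\nu-t_{i_1},\qquad B_\nu-t_{i_2},\qquad B_\nu+\delta_\nu.$$

These form a chain whose least element is the first and whose greatest is the last. The next value of $b-a$ is $B_{\nu+1}-t_m=B_\nu+\delta_\nu+\epsilon_\nu$. So the values of $b-a$ form a chain, and each $\epsilon_\nu$ is one of its differences. This proves (a).

For (c), let $t_i'$ be the value of $a'$ where $a=t_i$. Let $B'_\nu$ and $B'_\nu+\delta'_\nu$ be the values of $b'$ where $b=B_\nu$ and $b=B_\nu+\delta_\nu$. After subtracting constants, we may assume $t_0'=B_1'=0$.

The points $(t_{i_1},B_\nu)$ and $(t_{j_1},B_\nu+\delta_\nu)$ have the same value of $a-b$, so $t'_{j_1}-t'_{i_1}=\delta'_\nu$. In the same way $t'_{j_2}-t'_{i_2}=\delta'_\nu$. Thus the $t_i'$ satisfy all the recorded equations.

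By the first family, the $t'_i$ are the partial sums of our word in the letters $g'_j=t'_j-t'_{j-1}$. By the second, these letters satisfy the relations of the presentation. Hence $g_j\mapsto g_j'$ defines a homomorphism $\varphi$ on $\mathbb ZH$ with $\varphi(t_i)=t_i'$ and $\varphi(\delta_\nu)=\delta'_\nu$. Extend it by $\varphi(\epsilon_\nu)=B'_{\nu+1}-B'_\nu-\delta'_\nu-t'_m$. Then $\varphi(B_\nu)=B'_\nu$ for all $\nu$. ∎

### 3.2. From the configuration to a face of the marginal cone

Fix $Q$ and $X$ as in Lemma 3.2. Since $n\ge8|X|$, we can partition the nodes into classes $U_P$ and $L_P$, for $P\in X$, each with at least four nodes. Adjoin free generators to $Q$ by setting

$$
\widetilde Q=Q\oplus\mathbb N\kappa\oplus\mathbb N\tau\quad\text{for }\mathcal C_n,\qquad\qquad
\widetilde Q=Q\oplus\mathbb N\kappa\quad\text{for }\mathcal E_n.
$$

We give the parameters values in the ordered group $\mathbb Z\widetilde Q$. Set $\theta=0$ and

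$$
(\alpha_i,\beta_i)=\begin{cases}(a(P)+\kappa,\;b(P)),& i\in U_P,\\ (-b(P),\;-a(P)-\kappa),& i\in L_P.\end{cases}
$$

Write $\xi=W_{ij}(10)$ and $\eta=W_{ij}(01)$. Their values are as follows.

| $(i,j)$ in | $\xi$ | $\eta$ |
|---|---|---|
| $U_P\times U_R$ | $\kappa+a(P)+b(R)$ | $\kappa+a(R)+b(P)$ |
| $U_P\times L_R$ | $a(P)-a(R)$ | $b(P)-b(R)$ |
| $L_P\times L_R$ | $-\kappa-b(P)-a(R)$ | $-\kappa-b(R)-a(P)$ |

In every row, $\xi-\eta=(a-b)(P)-(a-b)(R)$. By (a) and (b), the elements $0,\xi,\eta$ always form a chain. Let $\mu_{ij}$ be the greatest of them.

For $\mathcal C_n$, set $\rho=-\sigma$, where $\sigma=\tau+\kappa+a(P^*)+b(P^*)$. Then $\eta\le\sigma-\tau$ on every dyad, so $W_{ij}(11)\le\xi-\tau<\mu_{ij}$.

For $\mathcal E_n$, set $\rho=0$ and $\rho_i=-\alpha_i-\beta_i$. Then $W_{ij}(11)=0=W_{ij}(00)$.

In both cases, define the *gap* of the cell $c$ with dyad $(i,j)$ and state $s$ by

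$$w(A_c)=\mu_{ij}-W_{ij}(s)\in\widetilde Q.$$

This extends to a homomorphism $w:\mathbb ZA\to\mathbb Z\widetilde Q$, namely the negative of the one obtained by taking $\lambda_{ij}=-\mu_{ij}$.

Let $\mathcal F$ be the set of cells with gap $0$. It contains a cell of every dyad. Composing $w$ with a functional that is positive on $\widetilde Q\setminus\{0\}$ shows that $\mathcal F$ is facial.

**Lemma 3.3.** *The gaps generate $\widetilde Q$, and each $g_j$ is the gap of a cell.*

*Proof.* Consider a dyad in $U_P\times L_R$, and order its weights $0,\xi,\eta$ as $w_1\le w_2\le w_3$. Then $w_3-w_1$ and $w_3-w_2$ are gaps. A dyad in $U_R\times L_P$ has weights $0,-\xi,-\eta$, so $w_2-w_1$ is also a gap.

Up to sign, these three elements are the differences of $a$, $b$ and $a-b$ between $P$ and $R$. By Lemma 3.2(a), such gaps generate $Q$ and include every $g_j$.

Next choose $P,R$ with $b(P)=a(R)=0$. On a dyad in $L_P\times L_R$, the state $10$ has gap $\kappa$. Finally, for $\mathcal C_n$, a dyad inside $U_{P^*}$ has $\xi=\eta=\sigma-\tau$, so its state $11$ has gap $\tau$. ∎

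**Lemma 3.4.** *The kernel of $w$ is $\mathbb Z\mathcal F$.*

*Proof.* Clearly $\mathbb Z\mathcal F\subseteq\ker w$. Homomorphisms to $G=\mathbb Q/\mathbb Z$ separate the elements of any abelian group. So it suffices to show that every $\psi:\mathbb ZA\to G$ vanishing on $\mathbb Z\mathcal F$ factors through $w$.

Since $G$ is divisible, $\psi$ comes from parameter values in $G$, which we mark with primes. Absorbing $\theta'$ into the $\alpha'_i$, we may assume $\theta'=0$. If two states of a dyad are in $\mathcal F$, they have the same weight $W'$.

On $U_P\times L_P$ we have $\xi=\eta=0$, so the states $00,10,01$ are in $\mathcal F$. Hence $\alpha'_i+\beta'_j=\alpha'_j+\beta'_i=0$ for all $i\in U_P$ and $j\in L_P$. So there are functions $a',b':X\to G$ such that $(\alpha'_i,\beta'_i)$ equals $(a'(P),b'(P))$ on $U_P$ and $(-b'(P),-a'(P))$ on $L_P$. On $U_P\times L_R$ we then have

$$\xi'=a'(P)-a'(R),\qquad \eta'=b'(P)-b'(R).$$

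Suppose that $P$ and $R$ have the same value of $a$, of $b$ or of $a-b$. Then two of the weights $0,\xi,\eta$ on $U_P\times L_R$ coincide. The three weights form a chain, so these two are both greatest or both least. The two states therefore lie in $\mathcal F$ on $U_P\times L_R$ or on $U_R\times L_P$. In either case, the same two of $0,\xi',\eta'$ coincide.

This is the hypothesis of Lemma 3.2(c), which provides $\varphi$, $a_0$ and $b_0$. Set $\varphi(\kappa)=a_0+b_0$. Comparing with the table, we get $\xi'=\varphi(\xi)$ and $\eta'=\varphi(\eta)$ on every dyad.

It remains to treat the state $11$. For $\mathcal C_n$, choose $\varphi(\tau)$ so that $\varphi(\sigma)=-\rho'$. Then $W'_{ij}(11)=\varphi(W_{ij}(11))$.

For $\mathcal E_n$, write $W'_{ij}(11)=\gamma_i+\gamma_j+\rho'$, where $\gamma_i=\alpha'_i+\beta'_i+\rho'_i$. The states $00$ and $11$ both lie in $\mathcal F$ on all dyads inside $L=\bigcup_PL_P$, and on all dyads in $U_P\times L_P$. So $W'_{ij}(11)=0$ on these dyads. Those inside $L$ force $\gamma$ to be constant on $L$, and the others force it to take the same value on each $U_P$. Hence $W'_{ij}(11)=0=\varphi(W_{ij}(11))$ on every dyad.

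We have shown that $W'=\varphi\circ W$ on all cells. Therefore

$$\psi(A_c)=\lambda'_{ij}+\varphi(\mu_{ij})-\varphi(w(A_c)).$$

Each dyad has a cell in $\mathcal F$, so $\lambda'_{ij}+\varphi(\mu_{ij})=0$. Thus $\psi=-\varphi\circ w$. ∎

### 3.3. From the face back to a network

*Proof of Theorem 3.1.* By Lemmas 3.3 and 3.4, the map $w$ identifies $\mathbb ZA/\mathbb Z\mathcal F$ with the lattice $\mathbb Z\widetilde Q$, and $Q_{\mathcal F}$ with $\widetilde Q=H\oplus\mathbb N^l$. In view of (2.2), it remains to find a network whose extended MLE has support $\mathcal F$.

We construct a network $x$ supported in $\mathcal F$, such that every cell of $\mathcal F$ is used by some network with the same margins. Label the nodes by elements $\ell(i)\in\mathbb Z/4$, using all four labels in each class. The states of a dyad that lie in $\mathcal F$ depend only on the classes of its nodes.

*Between two distinct classes.* Order the two classes, and choose a surjection $f$ from $\mathbb Z/4$ onto the set of states in $\mathcal F$. Give the dyad $(i,j)$ the state $f(\ell(i)+\ell(j))$.

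Given such a dyad, choose four nodes with distinct labels in each class, including $i$ and $j$. On the resulting sixteen dyads we may replace $f(\cdot)$ by $f(\cdot+d)$, for any $d\in\mathbb Z/4$. Each node sees each state as often as before, so the margins do not change. By varying $d$ we give $(i,j)$ any state in $\mathcal F$.

*Inside $U_P$.* Here $\xi=\eta>0$, and the states in $\mathcal F$ are $10$ and $01$. Use a strongly connected tournament. Each of its edges lies on a directed cycle, and reversing that cycle preserves the margins.

*Inside $L_P$.* For $\mathcal C_n$ the only state in $\mathcal F$ is $00$, and we use it throughout. For $\mathcal E_n$ the states are $00$ and $11$, and we use a Hamilton cycle of mutual dyads. As $|L_P|\ge4$, we may replace this cycle by one that contains, or avoids, any given dyad.

Let $\hat p$ be the extended MLE of $x$. The functional defining $\mathcal F$ vanishes on $Ax=A\hat p$, so $\operatorname{supp}\hat p\subseteq\mathcal F$. Conversely, $\operatorname{supp}\hat p$ is facial, and its defining functional vanishes on $A\hat p$. It therefore vanishes on every cell used by a network with margins $Ax$. Hence $\mathcal F\subseteq\operatorname{supp}\hat p$. ∎

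**Remark 3.5.** Keep only the dyads between $\bigcup_PU_P$ and $\bigcup_PL_P$, and only the states $00,10,01$. These columns define the model of no three-way interaction for tables with three layers. The proof above applies with $\kappa$, $\tau$ and the state $11$ omitted. So $H\oplus\mathbb N^e$ is also a transverse semigroup of that model for $n_1\times n_2\times3$ tables, whenever $n_1,n_2\ge40m$.

### 3.4. Sharpness and consequences

For $r\ge1$, let $H_r=\langle2^r,2^r+1\rangle$. This is the semigroup of a plane curve singularity of multiplicity $2^r$.

**Proposition 3.6 (The number of nodes).** *The semigroup $H_r$ has a presentation of size $8r+5$. If $H_r\oplus\mathbb N^l$ is a transverse semigroup of $\mathcal C_n$ or $\mathcal E_n$, then $n\ge(r-4)/6$.*

*Proof.* Put $M=2^r$, and take the generators $2^jM$ and $2^j(M+1)$ for $0\le j\le r$. Use the $2r$ doubling relations together with $2^r(M+1)=2^rM+M$. Modulo the doubling relations, the last one is the primitive relation between $M$ and $M+1$. So this is a presentation, of size $(2r+2)+3(2r+1)=8r+5$.

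We claim that every minor of $A$ is at most $4^{3n+2}$ in absolute value. Take a nonsingular square submatrix. For each of its rows $\lambda_{ij}$, choose a column with a $1$ in that row, subtract it from the other columns of the same dyad, and expand along the row. What remains has order at most $3n+2$, and its columns have Euclidean norm at most $\sqrt{11}$. Hadamard's inequality proves the claim.

Now suppose $Q_{\mathcal F}\cong H_r\oplus\mathbb N^l$. Projection to the first summand gives a surjection $f:\mathbb ZA\to\mathbb Z$. Every minimal generator of $Q_{\mathcal F}$ is the image of a column. So the kernel of $f$ is spanned by columns, and $f(A_c)=2^r$ for some cell $c$.

Choose $\operatorname{rank}A$ independent rows of $A$, and $\operatorname{rank}A-1$ independent columns in $\ker f$. The determinant formed from these columns and one further vector is a nonzero homomorphism $\mathbb ZA\to\mathbb Z$ that vanishes on $\ker f$. It is thus a nonzero integer multiple of $f$. Evaluating at $A_c$ gives $2^r\le4^{3n+2}$. ∎

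So the bound $80m$ in Theorem 3.1 is optimal up to the constant. Taking $H=H_r$ also shows that, for large $n$, both varieties are singular in codimension one, with multiplicity $2^{\Omega(n)}$ along a divisor.

In the next statement a Markov basis means a binomial generating set of $I_A$, before any moves are discarded as inapplicable to networks.

**Corollary 3.7 (Markov bases).** *Let $B$ be an integer matrix with distinct nonzero columns $g_1,\dots,g_k$ that generate a pointed semigroup. Suppose these generators have a presentation of size $m$. Let $n\ge80m$, and let $A$ be $\mathcal C_n$ or $\mathcal E_n$. There is a surjection $\pi:\mathbb C[p]\to\mathbb C[y_1,\dots,y_k]$, sending each variable to a monomial or to $1$, with $\pi(I_A)=I_B$. In particular, $\pi$ maps every Markov basis of the $p_1$ model to a generating set of $I_B$.*

*Proof.* Apply the construction to $H=\mathbb NB$. Send $p_c$ to a monomial whose $B$-degree is the $H$-component of $w(A_c)$. The cells of $\mathcal F$ go to $1$. By Lemma 3.3 there are cells $c_j$ with gap $g_j$, and we choose $\pi(p_{c_j})=y_j$. Then $\pi$ is surjective and $\pi(I_A)\subseteq I_B$.

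If $y^u-y^v\in I_B$, then $\sum_j(u_j-v_j)A_{c_j}$ lies in $\ker w=\mathbb Z\mathcal F$. So we can multiply $\prod_jp_{c_j}^{u_j}$ and $\prod_jp_{c_j}^{v_j}$ by monomials in the cells of $\mathcal F$ to obtain the two terms of a binomial in $I_A$. Its image is $y^u-y^v$. ∎

## 4. Holes and Depth

We now turn from the points of the model to the graded ring $\mathbb C[A]$. It is a domain of dimension $\operatorname{rank}A$. Its depth therefore lies between $1$ and $\operatorname{rank}A$, and it is Cohen–Macaulay when the depth equals $\operatorname{rank}A$.

Our upper bounds come from margins that are unattainable but become attainable after adding one observation. The following lemma is a form of [11, Theorem 5.4]; we include the short proof.

**Lemma 4.1.** *Let $q\in\mathbb ZA\setminus\mathbb NA$, and let $T$ be a set of cells such that $q+A_c\in\mathbb NA$ for all $c\in T$. Then*

$$\operatorname{depth}\mathbb C[A]\le1+\operatorname{rank}\{A_c:c\notin T\}.$$

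*Proof.* Write $q=q_1-q_2$ with $q_1,q_2\in\mathbb NA$. Let $f_1,f_2$ be the corresponding monomials of $\mathbb C[A]$. The class of $f_1$ in $\mathbb C[A]/(f_2)$ is nonzero, and it is annihilated by every $p_c$ with $c\in T$. So these variables lie in an associated prime $\mathfrak p$ of $\mathbb C[A]/(f_2)$.

The depth of a module is at most the dimension of each of its associated primes [1, Proposition 1.2.13]. Hence

$$\operatorname{depth}\mathbb C[A]-1=\operatorname{depth}\mathbb C[A]/(f_2)\le\dim\mathbb C[A]/\mathfrak p.$$

The last ring is a quotient of the subring generated by the $p_c$ with $c\notin T$. That subring has dimension $\operatorname{rank}\{A_c:c\notin T\}$. ∎

To show that $q+A_c\in\mathbb NA$, it suffices to find an integer table with margins $q$ whose only negative entry is a $-1$ in cell $c$. We list the entries of a dyad in the order $00,10,01,11$.

### 4.1. Case I: no reciprocation ($\rho_{ij}=0$)

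Here the good behavior of the common submatrix carries over, by a standard flow argument.

**Proposition 4.2.** *The ring $\mathbb C[\mathcal Z_n]$ is normal and Cohen–Macaulay.*

*Proof.* Let $q=\mathcal Z_nu$ be integral, where $u$ is a nonnegative real table. Let $N_{ij}$ be the dyad totals. For each ordered pair put $f_{ij}=u_{ij}(10)+u_{ij}(11)$. Then $0\le f_{ij}\le N_{ij}$, and the row and column sums of $f$ are the $\alpha$- and $\beta$-coordinates of $q$.

The incidence matrix of a bipartite graph is totally unimodular, so some integral $f$ satisfies the same constraints. For this $f$, put $y=\min(f_{ij},f_{ji})$ and give the dyad $(i,j)$ the entries

$$(N_{ij}-f_{ij}-f_{ji}+y,\;\;f_{ij}-y,\;\;f_{ji}-y,\;\;y).$$

This is a nonnegative integer table with margins $q$. So the semigroup is normal, and the ring is Cohen–Macaulay by Hochster's theorem [9]. ∎

In particular, no non-normal singularity occurs in this case. The hypothesis of reciprocation in Theorem 3.1 is therefore necessary.

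### 4.2. Case II: constant reciprocation ($\rho_{ij}=\rho$)

Let $\omega_{ij}$ be the table with entries $(1,-1,-1,1)$ on the dyad $(i,j)$ and zeros elsewhere. For $\mathcal Z_n$ this is the quadratic move that [12] sets aside, because it cannot be applied to a network. For $\mathcal C_n$, adding $\omega_{ij}$ raises the number of mutual observations by one and preserves all other margins.

**Theorem 4.3 (Depth one).** *For every $n\ge4$, the ring $\mathbb C[\mathcal C_n]$ has depth $1$. Its projective dimension over $\mathbb C[p]$ is $2n(n-1)-1$.*

*Proof.* Let $q$ prescribe total $1$ on every dyad, in-degree and out-degree $2$ at every node, and $n-1$ mutual dyads.

A nonnegative integer table with these margins would be a network with $2n$ edges, exactly two of them unreciprocated. Each node would send as many unreciprocated edges as it receives. So the two edges would be $i\to j$ and $j\to i$ for some pair $i,j$, which is impossible. Hence $q\notin\mathbb N\mathcal C_n$.

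Fix a dyad $(i,j)$. For each of its four cells we give an integer table with margins $q$ that is negative only in that cell.

- *State $00$.* Take a Hamilton cycle of mutual dyads containing $(i,j)$, and subtract $\omega_{ij}$. The dyad becomes $(-1,1,1,0)$.
- *State $11$.* Take a Hamilton cycle of mutual dyads avoiding $(i,j)$, and subtract $\omega_{ij}$. The dyad becomes $(0,1,1,-1)$.
- *State $10$.* Choose two further nodes $k,l$, and take the directed cycle $j\to i\to k\to l\to j$. Make $(j,k)$ mutual, and join $i$ to $l$ by a path of mutual dyads through the other $n-4$ nodes. This network has all degrees equal to $2$, and it has $n-2$ mutual dyads. Add $\omega_{ij}$. The dyad becomes $(1,-1,0,1)$.
- *State $01$.* Exchange $i$ and $j$ in the previous construction.

Thus $q\in\mathbb Z\mathcal C_n$, and Lemma 4.1 applies with $T$ the set of all cells. The second claim follows from the Auslander–Buchsbaum formula. ∎

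### 4.3. Case III: edge-dependent reciprocation ($\rho_{ij}=\rho+\rho_i+\rho_j$)

The *profile* of a node in a table is the vector counting its null, outgoing asymmetric, incoming asymmetric and mutual observations. Two tables have the same margins under $\mathcal E_n$ exactly when they have the same dyad totals and the same profiles.

The number of mutual observations is now fixed at each node, so the argument of Case II does not apply. We use a small auxiliary network instead. Its paths, which transmit a choice between two states, are in the spirit of [4].

**Theorem 4.4.** *For $n\ge16$ we have $\operatorname{depth}\mathbb C[\mathcal E_n]\le17n-105$. In particular, $\mathbb C[\mathcal E_n]$ is not Cohen–Macaulay for $n\ge17$.*

*Proof.* Name fourteen of the nodes $v_0,\dots,v_{11},h_1,h_2$, and call the other $n-14$ nodes *leaves*. Prescribe the following dyad totals:

- total $1$ on each dyad of the cycle $v_0v_1\cdots v_{11}v_0$;
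- total $1$ on the dyads joining $h_1$ to the *junctions* $v_0,v_3,v_6,v_9$;
- total $8$ on the dyads joining $h_2$ to $h_1$ and to each leaf;
- total $0$ on all other dyads.

The junctions cut the cycle into four paths of length three. Call these paths alternately *null* and *mutual*. Prescribe the following profiles.

- Each $v_i$ has exactly one asymmetric observation, outgoing if $i$ is even and incoming if $i$ is odd.
- An inner node of a path also has one observation of the kind of that path. A junction also has one null and one mutual observation.
- Each leaf has profile $(2,2,2,2)$. The node $h_2$ has profile $(n-13)\cdot(2,2,2,2)$, and $h_1$ has profile $(4,2,2,4)$.

Let $q$ be the resulting vector of margins.

We first list the nonnegative integer fillings of the cycle and of the four dyads joining it to $h_1$. Each path has two possible fillings. Either its two end dyads are asymmetric and its middle dyad has the kind of the path, or the reverse. In the first case call the path *active*.

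A junction has only one asymmetric observation, so adjacent paths cannot both be active. The dyad from a junction to $h_1$ is null if the junction is on an active null path, mutual if it is on an active mutual path, and asymmetric otherwise. Each path has one even end and one odd end. So with $r$ active null paths and $s$ active mutual paths, these four dyads contribute

$$(2r,\;2-r-s,\;2-r-s,\;2s)\tag{4.1}$$

to the profile of $h_1$. Every null path is adjacent to every mutual path. Hence the pairs that occur are exactly those with $0\le r,s\le2$ and $rs=0$.

Suppose a nonnegative integer table has margins $q$. The leaves force the entries $(2,2,2,2)$ on their dyads with $h_2$. Then $h_2$ forces the same entries on $(h_1,h_2)$. So (4.1) must equal $(2,0,0,2)$, which requires $r=s=1$. Hence $q\notin\mathbb N\mathcal E_n$.

Now let $i,j$ be leaves. Start with $(2,2,2,2)$ on all dyads of total $8$. Put on $(i,j)$ a vector $d=(d_{00},d_{10},d_{01},d_{11})$ with sum zero. Restore the profiles of $i$ and $j$ by subtracting $d$ from $(i,h_2)$ and from $(h_2,j)$. This lowers the profile of $h_2$ by

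$$\delta=(2d_{00},\;d_{10}+d_{01},\;d_{10}+d_{01},\;2d_{11}).$$

Restore that profile by adding $\delta$ to the dyad $(h_1,h_2)$. The margins will equal $q$ provided that (4.1) equals $(2,0,0,2)-\delta$. This can be arranged in each of the following cases.

| $d$ | $(2,0,0,2)-\delta$ | $(r,s)$ |
|---|---|---|
| $(-1,0,0,1)$ | $(4,0,0,0)$ | $(2,0)$ |
| $(0,-1,0,1)$ | $(2,1,1,0)$ | $(1,0)$ |
| $(0,0,-1,1)$ | $(2,1,1,0)$ | $(1,0)$ |
| $(1,0,0,-1)$ | $(0,0,0,4)$ | $(0,2)$ |

In each case the only negative entry of the table is the $-1$ in $d$. So $q\in\mathbb Z\mathcal E_n$, and Lemma 4.1 applies with $T$ the set of all cells on dyads between two leaves.

There are $14n-105$ other dyads, and the rows of $\mathcal E_n$ other than the $\lambda_{ij}$ have rank at most $3n-1$. The columns outside $T$ therefore have rank at most $17n-106$, which gives the bound. Finally, the dimension exceeds $17n-105$ by $\binom{n-14}2-1$, which is positive for $n\ge17$. ∎

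**Remark 4.5.** A homogeneous toric ideal with a squarefree initial ideal defines a normal ring [14, Proposition 13.15], and hence a Cohen–Macaulay ring. So no term order gives a squarefree initial ideal for $I_{\mathcal C_n}$ with $n\ge4$, or for $I_{\mathcal E_n}$ with $n\ge17$. The Gröbner basis theory that [12] applies to the common submatrix has no squarefree extension to these ideals.

## 5. Discussion

The connection with edge subrings found in [12] gives building blocks for the moves of the $p_1$ model. Without reciprocation it also yields normality and the Cohen–Macaulay property. A single reciprocation parameter destroys both from four nodes on. As the number of nodes grows, it allows every toric singularity. Any resolution of singularities, or any description of Markov bases, that covers all $p_1$ ideals with reciprocation must therefore account for all affine toric varieties.

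These singularities occur at estimates computed from ordinary data, with one observation per dyad. Our networks are specially designed, however, and their MLEs exist only in the extended sense. We make no claim about how often such points arise in practice, and we have not tried to optimize the constant $80$.

We have not determined the depth under edge-dependent reciprocation. Theorem 4.4 shows that it is a vanishing fraction of the dimension. It would be interesting to know whether it equals one for large $n$, as it does under constant reciprocation.
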